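# Linear Last-Iterate Convergence of Parameter-Free and Scale-Invariant Regret Matching⁺ in Every Zero-Sum Matrix Game

Claude

*Autonomous unpublished manuscript*

## Abstract

IREG-PRM⁺ and its single-call counterpart IRO-PRM⁺ are variants of Regret Matching⁺ that need no step size and ignore the scale of the payoffs. Their last iterates converge in every two-player zero-sum matrix game, with cumulative duality gap $O(\sqrt T)$. Linear rates are known only under conditions on the limiting equilibrium and the limiting step size. We remove these conditions by adding one test to the learner: a player doubles its regret vector when its own prediction error exceeds a decaying threshold. Both dynamics remain uncoupled, parameter-free, scale-invariant and no-regret. In every game and from every initial profile, they converge **linearly** to a single Nash equilibrium, so the cumulative gap is $O(1)$. We also prove that a change to IREG-PRM⁺ is necessary. In one fixed game, the unmodified dynamics can have gap $\Omega(1/(\sqrt t\log t))$ at every round.

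## 1 Introduction

Solvers for large imperfect-information games place a regret minimizer at each decision point (Zinkevich et al., 2007). The usual choices are Regret Matching⁺ (RM⁺) and its predictive version, which need no tuning (Tammelin, 2014; Farina et al., 2021). Their classical guarantees concern averaged strategies. The strategies they play can fail to converge even in a $3\times3$ game (Cai et al., 2025).

Zhang et al. (2025) stabilized predictive RM⁺ by never letting the norm of the regret vector decrease. Anonymous (2027) proved that the resulting extragradient dynamics, IREG-PRM⁺, approaches the equilibrium set of every zero-sum matrix game with cumulative duality gap $O(\sqrt T)$. That paper also proved convergence of the single-call dynamics IRO-PRM⁺, and it left linear rates open. Li & Huang (2026a;b) obtained such rates when the limit is strictly complementary and the regret norms settle above a stability threshold.

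The regret norm acts as an inverse step size, and it grows only by squared prediction errors. Near equilibrium, it can therefore stall below the stability threshold. A player sees neither the payoff matrix nor the opponent's norm, so it cannot compute that threshold. Our test asks only whether the player's own error decays at a target linear rate. Each failure doubles the norm. This slows the guaranteed contraction by at most a factor of four, but it relaxes the target by a factor of at least sixteen. Only finitely many failures can then occur.

We make two contributions.

1. With this test, both dynamics converge linearly to a single equilibrium in every zero-sum matrix game, and more generally in every pairwise zero-sum polymatrix game (Theorem 5.1). We use no restart, averaging or regularization.
2. Without the test, the exponent $1/2$ in the cumulative bound for IREG-PRM⁺ cannot be lowered, even with constants that depend on the game and the initial profile (Theorem 5.2).

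## 2 Related Literature

**Linear convergence in games.** Extragradient and optimistic gradient methods converge linearly in bilinear games over polytopes when the step size is small relative to the payoff matrix (Tseng, 1995; Wei et al., 2021). We follow these works in combining a descent inequality with an error bound. Cai et al. (2025) obtain linear rates for smoothed RM⁺ using a step size and restarts.

**Scale-invariant RM⁺ dynamics.** Zhang et al. (2025) prove an $O(T^{-1/2})$ best-iterate rate for IREG-PRM⁺. The gaps are square summable for IREG-PRM⁺ (Anonymous, 2027) and for IRO-PRM⁺ (Sullins & Kash, 2026). Li & Huang (2026a) prove that IREG-PRM⁺ converges to a single equilibrium. Their conditional linear rates are the results closest to ours, and Table 1 compares them.

Table 1: Guarantees for parameter-free, scale-invariant RM⁺ dynamics in zero-sum matrix games.

| Dynamics | Assumptions for a linear rate | Cumulative gap in every game |
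|---|---|---|
| IREG-PRM⁺ | unique equilibrium, small limiting step (Li & Huang, 2026a) | $O(\sqrt T)$; **exponent optimal (this paper)** |
| IRO-PRM⁺ | strictly complementary limit, small limiting step (Li & Huang, 2026b) | $O(\sqrt T)$ |
| Either, with our test | **none** | $\mathbf{O(1)}$ |

We borrow two ideas from this literature. Our potential is built on the Cauchy–Schwarz deficit of Nguyen et al. (2026), also used by Li & Huang (2026a). The observation that large regret norms absorb prediction errors appears in Sullins & Kash (2026).

**Adaptive methods.** Testing a guessed linear rate and weakening the guess after a failure is familiar from adaptive restarts (Nesterov, 2013; Fercoq & Qu, 2019). Here a failure also changes the step size, and hence the rate being guessed, and each player runs its own test. Meng et al. (2026) give another parameter-free RM⁺ variant with a nondecreasing regret norm, with an average-iterate guarantee.

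## 3 Preliminaries

**Zero-sum games.** There are $n\ge2$ players. Player $i$ chooses $z_i$ in the simplex $\Delta_{d_i}$. Put $\mathcal Z=\prod_i\Delta_{d_i}$ and $d=\sum_i d_i$. At the profile $z$, player $i$ observes its block $u_i$ of $u=Mz$, where $M$ is skew-symmetric with zero diagonal blocks. These are the pairwise zero-sum polymatrix games. The matrix game $\max_x\min_y x^{\mathsf T}Ay$ is the case
$$n=2,\qquad z=(x,y),\qquad M=\begin{pmatrix}0&A\\-A^{\mathsf T}&0\end{pmatrix}.$$
Let $L$ be the spectral norm of $M$.

**Nash equilibrium and duality gap.** Define
$$\operatorname{Gap}(z)=\sum_i\Big(\max_j (Mz)_{ij}-\langle (Mz)_i,z_i\rangle\Big)=\max_{z'\in\mathcal Z}\langle Mz,z'\rangle\in[0,nL].\tag{1}$$
For a matrix game this is the duality gap. Its zero set is the nonempty set $Z^\star$ of Nash equilibria. Skew-symmetry gives
$$\langle Mz,z^\star-z\rangle=-\langle Mz^\star,z\rangle\ge0\qquad(z\in\mathcal Z,\ z^\star\in Z^\star).\tag{2}$$
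The gap is a maximum of finitely many linear functions. By Hoffman (1952), there is therefore a finite $H$ with
$$\operatorname{dist}(z,Z^\star)\le H\operatorname{Gap}(z)\qquad(z\in\mathcal Z).\tag{3}$$
We call $\kappa=2+LH$ the condition number.

**Other notation.** The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the positive part, and $N(q)=q/\|q\|_1$ for nonzero $q\ge0$. Vector inequalities are coordinatewise.

## 4 Safeguarded Predictive RM⁺ Dynamics

### 4.1 Common learner update

We omit the player index. The learner starts from $q^1=0$ and an arbitrary initial strategy. Write $\rho^t=\|q^t\|$.

Suppose that $q^t\ne0$. The carried strategy is $\tilde z^t=N(q^t)$. Given a prediction $m^t$, there is a unique $\gamma^t$ such that $p^t=[q^t+m^t-\gamma^t\mathbf 1]_+$ has norm $\rho^t$ (Zhang et al., 2025). The learner plays $z^t=N(p^t)$. While $q^t=0$, it instead sets $m^t=0$ and $\gamma^t=0$, and both $z^t$ and $\tilde z^t$ equal the initial strategy.

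After observing $u^t$, the learner computes
$$g^t=u^t-m^t-\langle u^t-m^t,z^t\rangle\mathbf 1,\qquad \bar q^{t+1}=[q^t+m^t-\gamma^t\mathbf 1+g^t]_+.\tag{4}$$
The learner analyzed by Anonymous (2027) sets $q^{t+1}=\bar q^{t+1}$. We change only this assignment. Let $G$ be the norm of the learner's first nonzero regret vector. The *safeguarded* learner sets
$$q^{t+1}=\begin{cases}2\bar q^{t+1}&\text{if }q^t\neq0\text{ and }\|g^t\|>\rho^t\exp\big(-t\,(G/\rho^t)^4\big),\\ \bar q^{t+1}&\text{otherwise.}\end{cases}\tag{5}$$
The test uses only the learner's own observations. Doubling leaves the carried strategy unchanged.

**Proposition 4.1 (Scale invariance and regret).** *Multiplying all utilities and predictions of a safeguarded learner by a positive constant does not change its strategies. For arbitrary utilities and predictions, with $\Gamma=\max_{t\le T}\|g^t\|$,*
$$\max_{z}\sum_{t=1}^T\langle u^t,z-z^t\rangle\le\Big(\sum_{t=1}^T\|g^t\|^2\Big)^{1/2}+8\Gamma T^{1/4}.$$

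Thus the $O(\sqrt T)$ regret bound against an adversary is preserved. The proof is in Appendix C.

### 4.2 Extragradient and optimistic predictions

The two dynamics use the predictions
$$m_i^t=(M\tilde z^t)_i\quad\text{(IREG-PRM}^+),\qquad m_i^t=u_i^{t-1}\quad\text{(IRO-PRM}^+).\tag{6}$$
They need two and one gradient evaluations per round, respectively. The safeguard adds none.

## 5 Last-Iterate Convergence Guarantees

### 5.1 The safeguarded dynamics

Let $I$ be the set of players whose regret vector eventually becomes nonzero. By (4), a player outside $I$ keeps its initial strategy, and that strategy is a best response in every round. If $I$ is empty, play is a constant equilibrium, so we assume otherwise.

Let $T_0\ge2$ be the first round in which all players in $I$ have nonzero regret vectors, and put
$$\Lambda=d+L/\min_{i\in I}G_i.$$
If no initial strategy is a best response, then $T_0=2$ and $G_i=\|[u_i^1-\langle u_i^1,z_i^1\rangle\mathbf 1]_+\|$.

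**Theorem 5.1 (Linear convergence in every game).** *There is an absolute constant $c$ with the following property. Take any game of Section 3, any initial profile and either prediction in (6). Let every player use the safeguarded learner, and put*
$$\tau=\Lambda^c\,\kappa^2(\kappa^2+T_0)\log^3(\kappa T_0).$$
*Then there is a Nash equilibrium $z^\infty$ such that, for all $t\ge1$,*
$$\operatorname{Gap}(z^t)\le3nL\,e^{-t/\tau},\qquad\|z^t-z^\infty\|\le3n\tau\,e^{-t/\tau}.$$
*In particular, $\sum_{t=1}^\infty\operatorname{Gap}(z^t)\le3nL\tau$. Each player doubles its regret vector at most $c\log(\Lambda\kappa T_0)$ times.*

The players do not need to know $L$, $H$ or $\tau$. After the last doubling, they run the unmodified recurrence.

### 5.2 Unmodified IREG-PRM⁺

For unmodified IREG-PRM⁺ in any matrix game, $\sum_t\operatorname{Gap}(z^t)^2<\infty$ (Anonymous, 2027, Equation (14)). Applying Cauchy–Schwarz to the tail of this series shows that the cumulative gap is $o(\sqrt T)$. No stronger asymptotic bound holds.

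**Theorem 5.2 (Sharpness for the unmodified dynamics).** *There is one two-player zero-sum matrix game in which unmodified IREG-PRM⁺, started from zero regret vectors, has both of the following properties.*

*(i) For some initial profile and some $c>0$,*
$$\operatorname{Gap}(z^t)\ge\frac{c}{\sqrt t\,\log t}\qquad\text{for every }t\ge2.$$

*(ii) For every positive sequence $\varepsilon_T\to0$, some initial profile gives*
$$\limsup_{T\to\infty}\frac1{\varepsilon_T\sqrt T}\sum_{t=1}^T\operatorname{Gap}(z^t)=\infty.$$

Part (i) also shows that the best-iterate rate of Zhang et al. (2025) is optimal up to a logarithm along a single trajectory.

### 5.3 Proof sketch of Theorems 5.1 and 5.2

Appendices A and B contain the full proofs.

**(1) Contraction between doublings.** A potential measures the distance from the regret vectors to the rays through equilibria. Prediction steps lower it, and prediction errors raise it. The error of a player with a large norm is absorbed by the decrease. The error of a player with a small norm is exponentially small whenever that player passes the test. If all norms are at most $P$, the potential therefore decays with a time constant of about $\kappa^2P^2$.

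**(2) A self-bounding inequality.** A player with norm $\rho$ demands a time constant of about $\rho^4$. It can thus double only when $\rho^4$ is at most about $\kappa^2P^2$. This bounds $P$ by about $\kappa$ and the time constant by about $\kappa^4$.

**(3) Slow trajectories.** At a large step size, clipping in the prediction step sustains a Rock–Paper–Scissors cycle of small amplitude $h$. In our game, $h$ falls by only $\Theta(h^2)$ per round along this cycle. A small deviation activates an extra action, which multiplies $h$ by a factor bounded away from one and returns the state to the cycle. A suitable initial profile makes these activations follow a prescribed schedule.

## 6 Conclusion

One local test gives parameter-free, scale-invariant RM⁺ a linear last-iterate rate and a bounded cumulative gap in every zero-sum matrix game. Both conclusions are false for unmodified IREG-PRM⁺.

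Our time constant depends on the initial profile. It also scales as $\kappa^4$ up to logarithms, whereas tuned gradient methods attain $\kappa^2$. We do not prove Theorem 5.2 for IRO-PRM⁺, and we report no experiments.

## A Proofs for Theorem 5.1

### A.1 Additional notation

By scale invariance, assume $L=1$. Write $a\lesssim b$ if $a\le\Lambda^cb$ for an absolute constant $c$. Since $\Lambda\ge d\ge n\ge2$, this absorbs absolute constants and powers of $d$ and $n$. We have $\|g_i^t\|\lesssim1$ in every round. For $i\in I$, we also have $1/\Lambda\le G_i\lesssim1$.

Sums and maxima over players now range over $I$. Removing the nonpositive terms of the other players from (2) gives
$$\sum_i\langle u_i^t,z_i^\star-z_i^t\rangle\ge0\qquad(z^\star\in Z^\star).\tag{7}$$
For $t\ge T_0$, put $\delta_i^t=\langle m_i^t,z_i^t\rangle-\gamma_i^t$ and
$$D_t=\sum_i\delta_i^t,\qquad E_t=\sum_i\frac{\|g_i^t\|^2}{\rho_i^t},\qquad P_t=\max\{1,\max_i\rho_i^t\},$$
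$$V_t=\min_{z^\star\in Z^\star}\sum_i\big(\rho_i^t\|z_i^\star\|-\langle q_i^t,z_i^\star\rangle\big).$$
For $t>T_0$, put $W_t=V_t+E_{t-1}$ and $F_t=D_t+E_{t-1}$. A round is *regular* if no player doubles in it.

### A.2 Proof of Theorem 5.1

We use three lemmas. The first collects properties of update (4). Parts (a), (b) and (d) appear in Zhang et al. (2025) or Anonymous (2027).

**Lemma A.1 (One learner).** *In a round with $q\ne0$, write $\bar q$ for $\bar q^{t+1}$. Then:*

*(a) $\delta=\|p-q\|^2/(2\|p\|_1)$ and $\bar q=[q+u-\langle u,z\rangle\mathbf 1+\delta\mathbf 1]_+$.*

*(b) $\rho^2\le\|\bar q\|^2\le\rho^2+\|g\|^2$ and $\|\bar q-p\|\le\|g\|\le2\sqrt d\,\|u-m\|$.*

*(c) $\max_ju_j-\langle u,z\rangle\le\|p-q\|+\|g\|$.*

*(d) $\|N(a)-N(b)\|\le2\sqrt d\,\|a-b\|/\|a\|$ for nonzero $a,b\ge0$.*

In particular, the norms never decrease, and $\rho_i^t\ge1/\Lambda$ for $i\in I$ and $t\ge T_0$.

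**Lemma A.2 (Comparison).** *For $t>T_0$,*
$$\|z^t-z^{t-1}\|^2+\sum_i\|g_i^t\|^2\lesssim F_t,\qquad\operatorname{Gap}(z^t)^2\lesssim P_tF_t,\qquad F_t\lesssim W_t\lesssim\kappa^2P_t^2F_t.$$

**Lemma A.3 (One round).** *For $t>T_0$, we have $W_{t+1}\lesssim W_t$. There are also $1\le B_0,\tau_0\lesssim1$ such that every regular round $t>T_0$ satisfies*
$$W_{t+1}\le W_t-\tfrac12F_t+B_0e^{-t/\tau_0}.$$

Set $\Psi_t=W_t+4\tau_0B_0e^{-t/\tau_0}$ for $t>T_0$. The definitions give $\Psi_t\lesssim P_t$, and Lemma A.3 gives $\Psi_{t+1}\lesssim\Psi_t$. Since $1-e^{-1/\tau_0}\ge1/(2\tau_0)$, a regular round satisfies
$$\Psi_{t+1}\le\Psi_t-\tfrac12F_t-B_0e^{-t/\tau_0}\le\Big(1-\frac1{C_1\kappa^2P_t^2}\Big)\Psi_t\tag{8}$$
for some $1\le C_1\lesssim1$. The second inequality uses Lemma A.2.

Fix $T>T_0$ and put $P=P_{T+1}$. We will bound $P$ independently of $T$. At most $n\log_2(\Lambda P)\lesssim\log(2P)$ of the first $T$ rounds are not regular.

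**Step 1: decay in terms of $P$.** Apply (8) in regular rounds and $\Psi_{t+1}\lesssim\Psi_t$ in the others. For some $C_2\lesssim1$,
$$\log\Psi_t\le C_2\log(2P)-\frac{t-T_0}{C_1\kappa^2P^2}\qquad(T_0<t\le T).$$
Let $X_t$ be the largest of $\operatorname{Gap}(z^t)$, $\|z^t-z^{t-1}\|$ and $\max_i\|g_i^t\|$. Lemma A.2 gives $X_t^2\lesssim P\Psi_t$, so $\log X_t^2$ obeys the same bound after we enlarge $C_2$. Put
$$S=2T_0+C_1\kappa^2P^2\big(4+2C_2\log(2P)\big).$$
For $S\le t\le T$, we then have $\log X_t^2\le-t/(2C_1\kappa^2P^2)$. Hence
$$X_t\le e^{-t/S}\qquad(S\le t\le T).\tag{9}$$
Since $\|g_i^t\|\lesssim1$ always, it follows that $\|g_i^t\|\lesssim e^{-t/S}$ for all $t\le T$.

**Step 2: total prediction error.** Sum the first inequality in (8) over a maximal run of regular rounds in $(T_0,T]$. This gives $\sum F_t\lesssim P$ on that run. There are $\lesssim\log(2P)$ runs. Using Lemma A.2 on the runs and $\|g_i^t\|\lesssim1$ elsewhere, we obtain
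$$\sum_{t\le T}\|g_i^t\|^2\lesssim T_0+P\log(2P).\tag{10}$$

**Step 3: the norm after a doubling.** Suppose that player $i$ doubles in round $t\le T$. If $(G_i/\rho_i^t)^4>1/S$, then $\rho_i^t\lesssim S^{1/4}$. Otherwise, (5) and Step 1 give
$$\rho_i^te^{-t/S}<\|g_i^t\|\lesssim e^{-t/S},$$
so $\rho_i^t\lesssim1$. In both cases, $\rho_i^{t+1}\le2(\rho_i^t+\|g_i^t\|)\lesssim S^{1/4}$.

**Step 4: closing the bound.** When a player does not double, its squared norm grows by at most $\|g_i^t\|^2$. Count from its last doubling up to round $T$, or from the start if there is none. Steps 2 and 3 give
$$P^2\lesssim\sqrt S+T_0+P\log(2P)\lesssim T_0+\kappa P\log(2P).$$
For $a\ge1$, the inequality $P\le a\log(2P)$ implies $P\le2a\log(4a)$. Therefore
$$P\lesssim\sqrt{T_0}+\kappa\log\kappa,\qquad S\lesssim\kappa^2(\kappa^2+T_0)\log^3(\kappa T_0).$$
These bounds do not depend on $T$. For a large enough absolute $c$, we thus have $S\le\tau$, and each player doubles at most $\log_2(\Lambda P)\le c\log(\Lambda\kappa T_0)$ times.

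By (9), $X_t\le e^{-t/\tau}$ for every $t\ge\tau$. In every round, both $\operatorname{Gap}(z^t)$ and $\|z^t-z^{t-1}\|$ are at most $n$. Both are therefore always at most $3ne^{-t/\tau}$. Summing the increments gives a limit $z^\infty$ and the stated distance bound. The gap is continuous, so $z^\infty\in Z^\star$. Summing the gaps and restoring the scale $L$ finishes the proof. ∎

### A.3 Proof of Lemma A.1

Put $r=q+m-\gamma\mathbf 1$, so that $p=[r]_+$ and $\bar q=[r+g]_+$.

(a) We have $\langle r,p\rangle=\|p\|^2=\|q\|^2$. Hence $\delta\|p\|_1=\langle r-q,p\rangle=\frac12\|p-q\|^2$. Substituting the definition of $g$ gives the second identity.

(b) Since $\langle g,p\rangle=0$, we have $\langle\bar q,p\rangle\ge\langle r+g,p\rangle=\rho^2$, so $\|\bar q\|\ge\rho$. Also $0\le\bar q\le[p+g]_+$, so $\|\bar q\|^2\le\rho^2+\|g\|^2$. The positive part is nonexpansive, which gives $\|\bar q-p\|\le\|g\|$. The last bound follows from (4) and $\|z\|\le1$.

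(c) For each $j$, we have $u_j-\langle u,z\rangle=g_j+r_j-q_j-\delta\le g_j+p_j-q_j$.

(d) Write $\|a\|_1(N(a)-N(b))=a-b+(\|b\|_1-\|a\|_1)N(b)$. The right side has norm at most $(1+\sqrt d)\|a-b\|$, and $\|a\|_1\ge\|a\|$. ∎

### A.4 Proof of Lemma A.2

Lemma A.1(a) gives $\|p_i^t-q_i^t\|^2\le2\sqrt d\,\rho_i^t\delta_i^t$. Also $\tilde z_i^t=N(\bar q_i^t)$, whether or not player $i$ doubled. Players outside $I$ do not move. Parts (b) and (d) therefore yield
$$\|z^t-\tilde z^t\|^2\lesssim D_t,\qquad\|\tilde z^t-z^{t-1}\|^2\lesssim E_{t-1}.\tag{11}$$
Put $a=z^t-\tilde z^t$. Put $a'=0$ for the extragradient prediction and $a'=\tilde z^t-z^{t-1}$ for the optimistic one. In both cases, $u_i^t-m_i^t=(M(a+a'))_i$ for $i\in I$. The first claim follows from (11) and Lemma A.1(b). The second then follows from Lemma A.1(c).

For the last claim, we use the identity
$$\rho_i^t\|z_i^\star\|-\langle q_i^t,z_i^\star\rangle=\frac{\rho_i^t\|z_i^\star\|}2\left\|\frac{\tilde z_i^t}{\|\tilde z_i^t\|}-\frac{z_i^\star}{\|z_i^\star\|}\right\|^2.$$
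Simplex vectors have norms in $[d^{-1/2},1]$, so Euclidean normalization is $2\sqrt d$-Lipschitz on the simplex. By Lemma A.1(d), so is its inverse $N$. Hence
$$\|\tilde z_i^t-z_i^\star\|^2\lesssim\rho_i^t\|z_i^\star\|-\langle q_i^t,z_i^\star\rangle\lesssim P_t\|\tilde z_i^t-z_i^\star\|^2.\tag{12}$$
By (3), (11) and the second claim,
$$V_t\lesssim P_t\operatorname{dist}(\tilde z^t,Z^\star)^2\lesssim P_t\big(D_t+H^2\operatorname{Gap}(z^t)^2\big)\lesssim\kappa^2P_t^2F_t.$$
This proves the upper bound on $W_t$.

For the lower bound, let $z^\star$ attain $V_t$. From $p_i^t\ge q_i^t+m_i^t-\gamma_i^t\mathbf 1$, we get
$$\rho_i^t\|z_i^\star\|\ge\langle p_i^t,z_i^\star\rangle\ge\langle q_i^t,z_i^\star\rangle+\langle m_i^t,z_i^\star-z_i^t\rangle+\delta_i^t.$$
Let $b$ equal $z^\star-\tilde z^t$ on the blocks in $I$ and zero elsewhere. Sum over $i$ and apply (7). Since $\langle Ma,a\rangle=0$,
$$D_t\le V_t+\langle M(a+a'),b-a\rangle\le V_t+\|a\|\|b\|+\|a'\|(\|a\|+\|b\|).$$
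By (11) and (12), $\|a\|^2\lesssim D_t$ and $\|a'\|^2+\|b\|^2\lesssim W_t$. Thus $D_t\lesssim W_t+\sqrt{D_tW_t}$. This implies $D_t\lesssim W_t$, and so $F_t\lesssim W_t$. ∎

### A.5 Proof of Lemma A.3

Let $z^\star$ attain $V_t$. Lemma A.1(b) gives $\|\bar q_i^{t+1}\|\le\rho_i^t+\|g_i^t\|^2/(2\rho_i^t)$. Together with Lemma A.1(a) and (7), this yields
$$\sum_i\big(\|\bar q_i^{t+1}\|\|z_i^\star\|-\langle\bar q_i^{t+1},z_i^\star\rangle\big)\le V_t-D_t+\tfrac12E_t.$$
Each summand is nonnegative, and the safeguard at most doubles it. Hence $W_{t+1}\le2V_t+2E_t$. Lemma A.2 gives $E_t\lesssim F_t\lesssim W_t$, which proves the first claim.

In a regular round, the same display gives $W_{t+1}\le W_t-F_t+\frac32E_t$. By Lemma A.2, we can fix $1\le B\lesssim1$ with $\sum_i\|g_i^t\|^2\le BF_t$. The players with $\rho_i^t\ge3B$ then contribute at most $F_t/3$ to $E_t$. Each remaining player passed the test (5), so
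$$\frac{\|g_i^t\|^2}{\rho_i^t}\le\rho_i^t\exp\big(-2t(G_i/\rho_i^t)^4\big)\le3Be^{-t/\tau_0},\qquad\tau_0=(3B\Lambda)^4.$$
The second claim follows with $B_0=5nB$. ∎

## B Proofs for Theorem 5.2

### B.1 Additional notation and the game

This appendix has its own constants. We keep $\delta$ and Lemma A.1(a). The construction uses small parameters $\eta,\nu>0$ and a large integer $s$, chosen in that order.

**A three-action cycle.** Let $R(\xi_1,\xi_2,\xi_3)=(\xi_3,\xi_1,\xi_2)$ and $B=\frac9{10}(R-R^{\mathsf T})$. Direct multiplication shows that the probability vector $\xi^\star=(6929,1349,539)/8817$ satisfies
$$\xi^\star+B\xi^\star=\frac{(6200,7100,-4483)}{8817},\qquad\xi^\star+B[\xi^\star+B\xi^\star]_+=R\xi^\star.\tag{13}$$
Near $\xi^\star$, the map $\xi\mapsto R^{-1}(\xi+B[\xi+B\xi]_+)$ is linear, with matrix
$$U=\frac1{100}\begin{pmatrix}90&19&81\\-9&171&-62\\19&-90&81\end{pmatrix}.$$
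This matrix fixes $\xi^\star$ and preserves coordinate sums. On the sum-zero plane, its characteristic polynomial is $x^2-2.42x+0.5383$. The roots are $\lambda\in(2,3)$ and $\mu\in(0,\frac12)$. Since $(0,1,-1)$ is not an eigenvector, we can choose corresponding eigenvectors $v,v'$ with first coordinate $1$.

Put $\theta=\xi_1^\star+\eta$ and $c_0=3\theta-1>0$. Define $\alpha,\beta$ by
$$\theta\mathbf 1-e_3=c_0\xi^\star-\alpha v-\beta v'.\tag{14}$$
Take first coordinates in (14) and in its image under $U$. At $\eta=0$, this gives
$$\alpha+\beta=\theta(3\theta-2)\in(0.28,0.29),\qquad\lambda\alpha+\mu\beta=\alpha+\beta+0.81-0.9\theta\in(0.38,0.39).$$
The ratio of the second quantity to the first lies strictly between $\mu$ and $\lambda$. Thus $\alpha$ and $\beta$ have positive limits as $\eta\to0$. Put $K=10/\alpha$ and $b_0=1+7\beta/\alpha$.

**The payoff matrix.** Let $Q=\sqrt K(\mathrm{Id}-\theta\mathbf 1\mathbf 1^{\mathsf T})$ on $\mathbb R^3$. On $\mathbb R^8=\mathbb R^3\times\mathbb R^3\times\mathbb R^2$, define the skew-symmetric map
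$$J(\xi,\psi,\zeta)=\Big(B\xi-Q\psi-\nu\zeta_2\mathbf 1,\ \ Q\xi,\ \ \big(-\tfrac12\zeta_2,\ \tfrac12\zeta_1+\nu\langle\mathbf 1,\xi\rangle\big)\Big).$$
Each player has three *cycle* actions, three *trigger* actions and $2s$ *bulk* actions. On the bulk coordinates, take the orthonormal vectors
$$f_0=\frac{(3\mathbf 1_s,4\mathbf 1_s)}{5\sqrt s},\qquad f_1=\frac{(4\mathbf 1_s,-3\mathbf 1_s)}{5\sqrt s},\qquad f_2=\frac{(1,-1,0,\dots,0)}{\sqrt2}.$$
Identify $(\xi,\psi,\zeta)$ with $(\xi,\psi,\zeta_1f_1+\zeta_2f_2)\in\mathbb R^{6+2s}$. Extend $J$ by zero on the orthogonal complement. Set $A_0=\ell J$, where $\ell=\langle\mathbf 1,f_0\rangle$. Then $A_0f_0=0$, and the all-ones vector lies in $\mathbb Rf_0\oplus\mathbb R^8$.

The vector $k=(\mathbf 1,0,(-6\nu,0))$ satisfies
$$Jk=(0,-c_0\sqrt K\,\mathbf 1,0),\qquad\langle k,\mathbf 1\rangle=3-\tfrac65\nu\sqrt s<0,\tag{15}$$
where we choose $s$ large enough for the inequality to hold.

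**States.** Because $A_0$ is skew-symmetric, two players with equal regret vectors keep equal regret vectors. We follow their common vector $q$ and common strategy $z$. The gap is $2\max_j(A_0z)_j$.

Applying $R^{-1}$ to both the cycle and the trigger coordinates is a symmetry of the game. We perform this relabelling after each round, which does not affect the gaps. A *state* is a vector
$$q=\omega f_0+\sigma w,\qquad w=(\xi^\star+av+bv',\,0,\,\zeta),\qquad\sigma>0,\quad\|\zeta\|\le\eta.$$
Its *amplitude* is $h=\langle k,q\rangle=\sigma(1-6\nu\zeta_1)$, which lies in $[\sigma/2,2\sigma]$ for small parameters. We call a state

- *quiet* if $|a|\le0.9\eta$ and $-b_0\eta\le b\le\eta/100$;
- *loaded* if $1.1\eta\le a\le1.6\eta$ and $|b|\le\eta/100$.

### B.2 Proof of Theorem 5.2

The proof rests on the following description of one round.

**Lemma B.1 (Quiet and loaded rounds).** *We can fix $\eta,\nu,s$ and constants $r,c\in(0,1)$ and $C\ge1$ with the following property. Let $q$ be quiet or loaded, with $|\omega-1|\le r$ and $h\le r$. One round of IREG-PRM⁺ on $A_0$, followed by relabelling, gives a state whose coordinates, marked by $+$, satisfy the following.*

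*(a) We have $-b_0\eta\le b^+\le\eta/100$ and $0\le\omega^+-\omega\le Ch^2$. The played profile has gap at least $ch$. Moreover, $|\gamma|+\delta\le Ch^2$, and both $N(q)$ and $z$ put at least half their mass on the bulk.*

*(b) If $q$ is quiet, then $c\le1/h^+-1/h\le C$ and $|b^+|\le|b|/2+\eta/400$. At $a=\pm0.9\eta$, we have $\pm a^+>1.6\eta$.*

*(c) If $q$ is loaded, then $c/h\le1/h^+\le(1-c)/h$. We have $a^+>0.9\eta$ at $a=1.1\eta$, and $a^+<-0.9\eta$ at $a=1.6\eta$.*

Fix a large integer $n_0$. A *schedule* is a sequence of integers with
$$n_0\le n_1\le n_2\le\cdots,\qquad\sum_{j\ge1}1/n_j\le1/n_0.$$
Starting at round 2, its $j$th block prescribes $n_j$ quiet states followed by one loaded state. The possible states at round 2 will be
$$q(a)=f_0+n_0^{-1}(\xi^\star+av,0,0),\qquad|a|\le0.9\eta.$$

**Step 1: amplitudes along a schedule.** Consider a trajectory for as long as it follows the schedule. Let $Y_j$ be the value of $1/h$ at the start of block $j$. Then $Y_1=n_0$, and Lemma B.1 gives
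$$c^2n_j\le Y_{j+1}\le(1-c)(Y_j+Cn_j).$$
By induction, $Y_j\le(C/c)n_{j-1}$. After $i$ rounds of block $j$, where $0\le i\le n_j$, we therefore have
$$c^2(n_{j-1}+i)\le1/h\le(2C/c)\,n_j.\tag{16}$$
Consequently $h\le1/(c^2n_0)$ and $\sum h^2\le4/(c^4n_0)$.

Choose $n_0$, independently of the schedule, so that these bounds give $h\le r$ and $C\sum h^2\le r$. The hypotheses of Lemma B.1 on $h$ and $\omega$ then persist by induction on the rounds. We also require $2^{n_0}\ge200b_0$.

**Step 2: every schedule is followed.** We use the nested-interval argument of one-dimensional dynamics (cf. Li & Yorke, 1975). Let $I_t$ be the interval of $a$-values prescribed for round $t$. We construct nested nonempty compact intervals $\mathcal I_t$ of initial values with two properties. Trajectories from $\mathcal I_t$ follow the schedule through round $t$, and their $a$-coordinates at round $t$ fill $I_t$.

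Start with $\mathcal I_2=[-0.9\eta,0.9\eta]$, and suppose that $\mathcal I_t$ is given. The shift $\gamma$ is continuous in the state, since it is the unique root of a continuous monotone equation. Hence the $a$-coordinate at round $t+1$ is continuous on $\mathcal I_t$. By the endpoint statements in Lemma B.1(b) and (c), it takes values on both sides of $I_{t+1}$. Some compact subinterval $\mathcal I_{t+1}$ is therefore mapped onto $I_{t+1}$.

The quiet condition on $b$ holds by Lemma B.1(a). After $n_j$ quiet rounds, part (b) gives $|b|\le2^{-n_j}b_0\eta+\eta/200\le\eta/100$, which is the loaded condition. This completes the induction.

Any point of $\bigcap_t\mathcal I_t$ follows the whole schedule. By (16), its trajectory satisfies
$$\operatorname{Gap}\ge\frac{c^2}{2Cn_j}\quad\text{in every round of block }j.\tag{17}$$

**Step 3: starting from zero regrets.** Let $Z$ be the nonnegative matrix with the two columns $q(\pm0.9\eta)$. Add two actions for each player, and let
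$$A=\begin{pmatrix}A_0&Z\\-Z^{\mathsf T}&0\end{pmatrix}.$$
This game does not depend on the schedule. Let both players start with zero regrets and the same mixture of the two new actions. By (4), their regret vectors at round 2 equal the corresponding mixture of the columns of $Z$, padded with zeros. Every $q(a)$ arises in this way.

By Lemma B.1(a), the predicted and realized utilities of the new actions are afterwards at most $-3/(10\sqrt s)$. For large $n_0$, this is below $-Ch^2\le-(|\gamma|+\delta)$. The new coordinates of $p$ and of the next regret vector are therefore zero, and the shift is unchanged. So the dynamics on $A$ follows the dynamics on $A_0$, with the same gaps.

**Step 4: choosing the schedule.** For (i), take $n_j=\lceil C'n_0\,j\log^2(j+1)\rceil$, where $C'=\sum_{j\ge1}1/(j\log^2(j+1))$. A round $t$ in block $j\ge2$ satisfies $t\ge n_1+\dots+n_{j-1}=\Omega(j^2\log^2(j+1))$ and $t\ge j$. Hence $n_j=O(\sqrt t\log t)$, and (17) proves (i).

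For (ii), build the schedule in stages $i=1,2,\dots$. Stage $i$ consists of $m_i$ blocks, each with $n_j=2^in_0m_i$. For increasing $m_i$, this is a schedule. Choose $m_i$ so large that the last round $T_i$ of stage $i$ satisfies
$$T_i\le3\cdot2^in_0m_i^2,\qquad\varepsilon_{T_i}\le2^{-i}.$$
By (17), each block adds at least $c^2/(2C)$ to the cumulative gap. At $T_i$, that gap is thus $\Omega(m_i)=\Omega(2^{-i/2}\sqrt{T_i})$. Its ratio to $\varepsilon_{T_i}\sqrt{T_i}$ is $\Omega(2^{i/2})$, which proves (ii). ∎

### B.3 Proof of Lemma B.1

Let $\Pi$ take positive parts of the first six coordinates of $\mathbb R^8$. We compare the true round with the model
$$\hat w=\Pi(w+Jw),\qquad w^+=\Pi(w+J\hat w).$$

**Step 1: the model at $\nu=0$.** For quiet and loaded states, $\xi=\xi^\star+O(\eta)$ and $\xi_1-\theta=a+b-\eta$. For small $\eta$, (13) gives
$$\hat\xi=\frac{(6200,7100,0)}{8817}+O(\eta),\qquad\hat\xi_3=0,\qquad\hat\psi=\sqrt K\,[a+b-\eta]_+\,e_1.$$
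Since $71/133<\theta$, every coordinate of $Q\hat\xi$ is negative. Hence $\psi^+=0$.

Put $\varphi=K[a+b-\eta]_+=O(\eta)$. The cycle coordinates of $w+J\hat w$ are positive. After relabelling, they equal $U\xi+\varphi(\theta\mathbf 1-e_3)$. Dividing by their sum and using (14), we get
$$a^+=\frac{\lambda a-\alpha\varphi}{1+c_0\varphi},\qquad b^+=\frac{\mu b-\beta\varphi}{1+c_0\varphi},\qquad\|\zeta^+\|\le\frac{\sqrt{13}}4\|\zeta\|.\tag{18}$$
Fix $\eta$ small enough for these statements and for $c_0\varphi\le0.1$.

For a quiet state, $a+b-\eta\le-0.09\eta$, so $\varphi=0$. Then $b^+=\mu b$, and $\pm a^+>1.8\eta$ at $a=\pm0.9\eta$.

For a loaded state, $\alpha\varphi=10(a+b-\eta)\in[0.9\eta,6.1\eta]$. Hence
$$-\eta/200-6.1\eta\beta/\alpha\le b^+\le\eta/200.$$
At $a=1.1\eta$, we have $\alpha\varphi\le1.1\eta$, so $a^+>\eta$. At $a=1.6\eta$, we have $\alpha\varphi\ge5.9\eta$, so $a^+<-\eta$.

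The lemma's claims on $a^+$ and $b^+$, and the bound $\|\zeta^+\|\le\eta$, therefore survive errors of size $\eta/400$ in (18). The quiet and loaded vectors $w$ form a compact set. On it, each of the twelve quantities to which $\Pi$ applies a positive part is nonzero. Their signs thus survive small perturbations as well.

The model does not depend on $s$. Fix $\nu>0$ small enough to preserve these signs and to cause errors below $\eta/800$ in (18). Then fix $s$ as in (15).

**Step 2: the true round.** Put $\epsilon=|\omega-1|+\sigma$. Implied constants may now depend on $\eta,\nu,s$. Since $\|q\|_1=\ell\omega+O(\sigma)$, the prediction is
$$m=A_0N(q)=\sigma(Jw+O(\epsilon)).$$
It is orthogonal to $f_0$. For small $\epsilon$ and $|\gamma|\le\sigma$, no bulk coordinate is clipped, so
$$\|[q+m-\gamma\mathbf 1]_+\|^2-\|q\|^2=-2\ell\omega\gamma+O(\sigma^2).$$
The equal-norm shift is therefore $O(\sigma^2)$. It follows that
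$$p=\omega f_0+\sigma(\hat w+O(\epsilon)),\qquad u=A_0N(p)=\sigma(J\hat w+O(\epsilon)).$$
We have $\|p-q\|=O(\sigma)$, while $p_3=0$ and $q_3=\Theta(\sigma)$. Lemma A.1(a) thus gives $\delta=\Theta(\sigma^2)$.

Skew-symmetry gives $\langle u,z\rangle=0$. The next regret vector is consequently
$$[q+u+\delta\mathbf 1]_+=(\omega+\ell\delta)f_0+\sigma(w^+ +O(\epsilon)),$$
where the last term lies in $\mathbb R^8$. For small $r$, the clipping pattern agrees with the model, and the total error in (18) is below $\eta/400$. The result is a state, and all claims on $a^+$, $b^+$ and $\omega^+$ hold.

At the unperturbed cycle, the second coordinate of $J\hat w$ is $5580/8817$. With $\eta,\nu,r$ small, the gap is therefore at least $2u_2\ge\sigma\ge h/2$. Finally, $q$ and $p$ are within $O(r)$ of $f_0$, which gives the claim on bulk mass. This proves (a).

**Step 3: the amplitude.** The regret update clips no cycle or bulk coordinate. The vector $k$ vanishes on the triggers and is unchanged by relabelling. Let $z_{\mathrm{tr}}$ be the mass that $z$ puts on the triggers. By (15),
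$$h^+-h=\langle k,A_0z\rangle+\delta\langle k,\mathbf 1\rangle=\ell c_0\sqrt K\,z_{\mathrm{tr}}-\delta\,|\langle k,\mathbf 1\rangle|.$$
In a quiet round, $z_{\mathrm{tr}}=0$. Hence $h-h^+=\Theta(h^2)$ and $1/h^+-1/h=\Theta(1)$. In a loaded round, $z_{\mathrm{tr}}=\Theta(h)$, so $h^+-h=\Theta(h)$ for small $r$. These are the remaining claims in (b) and (c). ∎

## C Proof of Proposition 4.1

Multiply all utilities and predictions by $\lambda>0$. By induction and uniqueness of the shift, $q^t$, $\gamma^t$, $p^t$, $g^t$ and $G$ are multiplied by $\lambda$. The outcome of the test (5) is unchanged, and so are the strategies.

Lemma A.1(a) gives $q^{t+1}\ge\bar q^{t+1}\ge q^t+u^t-\langle u^t,z^t\rangle\mathbf 1$. By (4), this also holds when $q^t=0$. Summing over $t$ shows that the regret is at most $\rho^{T+1}$.

Suppose that the learner doubles in round $t\le T$. Then $G\le\Gamma$. By (5), either $t(G/\rho^t)^4>1$ or $\rho^t<e\|g^t\|$. In both cases $\rho^t\le e\Gamma T^{1/4}$, and hence
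$$\rho^{t+1}\le2(\rho^t+\Gamma)\le8\Gamma T^{1/4}.$$
In every other round, the squared norm grows by at most $\|g^t\|^2$. Counting from the last doubling, or from the start if there is none, gives
$$(\rho^{T+1})^2\le(8\Gamma T^{1/4})^2+\sum_{t=1}^T\|g^t\|^2.$$
Taking square roots proves the bound. ∎
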